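# One-round distributed rank regression with pooled efficiency for every covariate-based allocation of the data

Claude

*Autonomous unpublished manuscript*

**Abstract** The one-round rank regression estimator of Luan et al. (2022) is as efficient as the pooled estimator when $N$ observations are spread evenly over $o(\sqrt N)$ machines with regular, centred designs. We construct a one-round estimator that needs no condition on the number of machines, their sizes or their designs. We assume that the errors are i.i.d. with finite Fisher information, that the allocation depends at most on the covariates, and that the maximal leverage $h$ of the pooled design tends to zero. Each machine sends a few sums and a few sampled rows. For fixed dimension $p$, the message length may diverge arbitrarily slowly, and the estimator is asymptotically equivalent to the pooled rank estimator. A second estimator, computed from the same messages, attains the Fisher information bound of the pooled data. For growing $p$, linear contrasts of both estimators remain asymptotically normal if $p^2h\to0$ and the message length exceeds $p^3$ by a diverging factor. We also show that no fixed, piecewise smooth message rule of bounded length reproduces the pooled rank estimator for all allocations.

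**Keywords** Massive data · Rank regression · One-round communication · Heterogeneous design · Adaptive estimation

## 1 Introduction

Large datasets are usually held on many machines, and the statistician seldom decides which observation goes where. Records may be grouped by site, sorted by date or separated by treatment. Some machines then hold millions of rows and others a handful, and a covariate may be constant on every one of them. We ask whether a robust regression can still be fitted with full efficiency when each machine reports to a master only once.

Distributed methods fall into two groups. One-round methods mostly average local estimators (Zhang et al., 2013; Rosenblatt and Nadler, 2016; Zhu et al., 2021). Averaging does not reduce bias, so the number $K$ of machines is typically required to be $o(\sqrt N)$. For smooth losses and comparable local sizes, the bias correction of Gu and Chen (2022) permits $K=o(N^{2/3})$. Sharifnassab et al. (2019) allow many small, identically distributed machines, but study the order of the error rather than pooled efficiency. Methods in the second group communicate repeatedly (Jordan et al., 2019). Among them, Pan et al. (2022) handle non-random allocation by collecting a pilot sample, broadcasting a pilot estimator and then collecting gradients.

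Rank regression combines resistance to heavy tails with high efficiency (Jaeckel, 1972; Hettmansperger and McKean, 2011). It is harder to distribute, because its criterion compares observations on different machines. Luan et al. (2022) proposed a weighted average of local rank estimators, called DR². Their Theorem 1 assumes fixed $p$, $K=o(\sqrt N)$, local sizes of a common order and a regular design on each machine. Recent results for smoothed rank losses allow more machines but use more rounds. Zhang et al. (2026) treat $s$-sparse models on $o\{N/(s^2\log p)\}$ identically distributed sites with $O(\log N)$ rounds. Lv (2026) allows machine-specific distributions, and uses logarithmically many rounds and comparable local sizes of larger order than $\log N$. All three procedures use within-machine pairs only.

This paper keeps the single round and removes the conditions on the allocation. Under i.i.d. errors with finite Fisher information, and for any allocation that does not depend on the errors, we obtain the following.

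1. For fixed $p$, the master reproduces the pooled rank estimator to first order, including the information carried by differences between machines. The only design condition is the usual one for the pooled estimator, $h\to0$. The message length may diverge as slowly as one likes.
2. The same messages give an estimator attaining the pooled Fisher information bound. It is strictly more efficient than pooled rank regression unless the errors are logistic.
3. Both estimators come with consistent standard errors, a problem left open by Luan et al. (2022). With longer messages, their linear contrasts remain asymptotically normal when $p^2h\to0$.

The price is that messages grow and contain some raw rows. Theorem 2 shows that, for fixed piecewise smooth message rules, neither feature can be avoided.

The construction uses several known ideas. The master's score is a difference estimator from survey sampling (Särndal et al., 1992), a device also used for variance-reduced gradients (Johnson and Zhang, 2013). Rows are sampled partly by leverage (Drineas et al., 2006). The local fit combines the reweighting lemma of Cohen et al. (2015) with an intersection of confidence sets, as in Devroye et al. (2016). Adaptation to the error density follows Bickel (1982), Cox (1985) and Newey (1988). Our main new step is a variance bound for the difference estimator that holds for every local design and needs no error moments (Lemma 2).

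Section 2 gives the method and the theorems. Section 3 contains examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Rank regression for arbitrarily allocated datasets

### 2.1 A brief review of pooled and averaged rank regression

Consider the model
$$Y_i=\alpha_0+X_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,N.$$
The covariates $X_i\in\mathbb R^p$ are deterministic, or are conditioned upon. The errors are i.i.d. with distribution function $F$ and density $f$. The map $t\mapsto E\tanh(\epsilon-t)$ decreases continuously and strictly from $1$ to $-1$. We may therefore fix the nuisance intercept by requiring $E\tanh\epsilon=0$.

Put $d=p+1$, $Z_i=(1,X_i^T)^T$, $\theta_0=(\alpha_0,\beta_0^T)^T$, and
$$G=\sum_{i=1}^NZ_iZ_i^T,\qquad S=\sum_{i=1}^N(X_i-\bar X)(X_i-\bar X)^T,\qquad h=\max_iZ_i^TG^{-1}Z_i .$$
Write $\omega=\int f^2$, $\varphi=-f'/f$ and $I_f=\int\varphi^2f$. The symbol $\preceq$ denotes the positive semidefinite order, and $A^+$ the Moore–Penrose inverse.

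The pooled rank estimator $\hat\beta^R$ minimizes $\sum_{i,j}|Y_i-Y_j-(X_i-X_j)^T\beta|$. If $p$ is fixed, $h\to0$ and $I_f<\infty$, then
$$S^{1/2}(\hat\beta^R-\beta_0)=\omega^{-1}S^{-1/2}\sum_{i=1}^N(X_i-\bar X)\{F(\epsilon_i)-\tfrac12\}+o_P(1).\tag{1}$$
See Hettmansperger and McKean (2011, Section 3.5). Their assumption that $S/N$ converges can be arranged by affine equivariance. The asymptotic covariance is thus $(12\omega^2S)^{-1}$.

Let $M_1,\dots,M_K$ be a partition of $\{1,\dots,N\}$, where machine $k$ holds the $n_k\ge1$ rows in $M_k$. The partition is non-random given the covariates. DR² averages the $K$ local rank estimators with matrix weights $\sum_{i\in M_k}X_iX_i^T$. It therefore needs every machine to identify $\beta_0$, and it inherits the bias of the local estimators.

### 2.2 Corrected distributed rank regression

We aim to give the master an unbiased estimate of the pooled score $\sum_iZ_i\chi(Y_i-Z_i^T\theta)$, for every $\theta$ and for a range of functions $\chi$. Each machine reports its score exactly at its own fit. A small sample of its rows lets the master move that score to any other $\theta$.

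The machines share two integers, a degree $m$ and a sample size $L$. Machine $k$ performs the following three steps.

**Step 1: local fit.** For $j=0,1,\dots$, put $s_j=2^jd$. Using the covariates only, choose weights $w_{ji}\in[0,1]$, $i\in M_k$, such that
$$w_{ji}^2Z_iZ_i^T\preceq A_j/s_j\ \text{ for all } i,\qquad \#\{i:w_{ji}<1\}\le ds_j,\tag{2}$$
where $A_j=\sum_{i\in M_k}w_{ji}^2Z_iZ_i^T$. Such weights always exist (Lemma 1). Once $ds_j\ge n_k$, take them all to be zero.

Let $\vartheta_j$ minimize $\sum_{i\in M_k}w_{ji}\log\cosh(Y_i-Z_i^T\theta)$, and set
$$\mathcal E_j=\{\theta:(\theta-\vartheta_j)^TA_j(\theta-\vartheta_j)\le s_j\}.$$
Note that $\mathcal E_j=\mathbb R^d$ for large $j$. Find the smallest $j$ for which $\bigcap_{j'\ge j}\mathcal E_{j'}$ is nonempty, and let $\hat\theta_k$ be the point of least norm in this intersection. The local residuals are $e_i=Y_i-Z_i^T\hat\theta_k$.

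**Step 2: sampling.** Let $G_k=\sum_{i\in M_k}Z_iZ_i^T$ and $\ell_i=Z_i^TG_k^+Z_i$. Let $j(i)$ be the first $j$ with $w_{ji}<1$. Draw $L$ indices from $M_k$ with replacement, with probabilities
$$q_i\ \propto\ \ell_i/d+3^{-j(i)}/d^2 .\tag{3}$$
The draws are independent of each other, of the errors and of the draws on other machines. Let $W_i$ be the number of times $i$ is drawn, divided by $Lq_i$. Then $EW_i=1$.

**Step 3: message.** Send $G_k$, the vectors $\sum_{i\in M_k}Z_i\tanh^l(e_i)$ for $l=1,\dots,m$, and $(X_i,Y_i,e_i,W_i)$ for each sampled row.

For any polynomial $\chi$ in $\tanh$ of degree at most $m$, the master can now evaluate
$$\hat U_\chi(\theta)=\sum_{i=1}^NZ_i\chi(e_i)+\sum_{i=1}^NW_iZ_i\{\chi(Y_i-Z_i^T\theta)-\chi(e_i)\}.\tag{4}$$
It performs the remaining steps without further communication.

**Step 4: pilot.** Let $\tilde\theta$ be the zero of $\hat U_{\tanh}$. This is a convex minimization problem. If there is no unique zero, set $\tilde\theta=0$. Let $\hat F$ be the distribution function with masses proportional to $W_i$ at the points $Y_i-Z_i^T\tilde\theta$.

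**Step 5: score.** Let $\mathcal P_m=\{\sum_{l=0}^mb_l\tanh^l:\sum_l|b_l|\le m\}$. Choose $\hat\psi\in\mathcal P_m$ to minimize one of the criteria
$$\text{(W)}\quad\int(\chi-\hat F+\tfrac12)^2\,d\hat F,\qquad\qquad\text{(E)}\quad\int(\chi^2-2\chi')\,d\hat F .$$
Put $\hat J=\int\hat\psi'\,d\hat F$.

**Step 6: update.** Compute
$$\hat\theta=\tilde\theta+(\hat JG)^{-1}\hat U_{\hat\psi}(\tilde\theta),\tag{5}$$
with $\hat\theta=\tilde\theta$ if $\hat J=0$. The last $p$ coordinates of $\hat\theta$ form the estimator, denoted by $\hat\beta^W$ or $\hat\beta^E$ according to the criterion. Ties in Steps 1 and 5 are broken by the least Euclidean norm of the coefficients.

**Remark 2.1** A message consists of at most $d(d+1)/2+md+L(d+2)$ numbers, whatever $n_k$ is. Each of them is an ordinary sum, data entry, residual or sampling weight.

**Remark 2.2** Given the data, the expectation of (4) is exactly the pooled score at $\theta$, however poor the local fits are. A local error therefore contributes variance but no bias, and this is why $K$ is unrestricted. Lemma 2 shows that at $\theta_0$ the added variance is $O(d^2/L)$ times $G_k$ on every machine.

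**Remark 2.3** The criteria (W) and (E) estimate the following scores $\psi$, with associated constants $J$ and $\sigma^2$.

| Criterion | $\psi$ | $J$ | $\sigma^2$ | $\hat\sigma^2$ |
|---|---|---|---|---|
| (W) | $F-\frac12$ | $\omega$ | $1/(12\omega^2)$ | $1/(12\hat J^2)$ |
| (E) | $\varphi$ | $I_f$ | $1/I_f$ | $1/\lvert\hat J\rvert$ |

In both cases $E\psi(\epsilon)=0$, $J=E\psi(\epsilon)\varphi(\epsilon)$ and $\sigma^2=E\psi^2(\epsilon)/J^2$.

The dimension, design, parameter, partition and tuning integers may all depend on $N$. We use the following conditions as $N\to\infty$.

**(C1)** The density $f$ does not depend on $N$, is absolutely continuous, and has $I_f<\infty$.

**(C2)** The matrix $S$ is nonsingular and $p^2h\to0$.

**(C3)** $m\to\infty$ and $m^6p^2(h+1/L)\to0$.

Condition (C1) is the error assumption of Luan et al. (2022), and involves neither symmetry nor moments. Condition (C2) concerns the pooled design only, and is the condition used by Huber (1973) for pooled M-estimators. Under (C2), condition (C3) holds for any $L$ with $L/p^2\to\infty$, provided that $m$ grows slowly enough.

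**Theorem 1** *Assume (C1)–(C3), and let $\hat\beta$ be $\hat\beta^W$ or $\hat\beta^E$, with $\psi,J,\sigma,\hat\sigma$ as in Remark 2.3. The following statements hold for every sequence of partitions that are non-random given the covariates.*

*(a) For every deterministic sequence of nonzero vectors $a\in\mathbb R^p$,*
$$a^T(\hat\beta-\beta_0)=J^{-1}a^TS^{-1}\sum_{i=1}^N(X_i-\bar X)\psi(\epsilon_i)+o_P\{(a^TS^{-1}a)^{1/2}\}.$$

*(b) We have $\hat\sigma\to_P\sigma$ and, for the same sequences $a$,*
$$\frac{a^T(\hat\beta-\beta_0)}{\hat\sigma\,(a^TS^{-1}a)^{1/2}}\to_dN(0,1).$$

*(c) If $p$ is fixed, then $S^{1/2}(\hat\beta^W-\hat\beta^R)\to_P0$, and*
$$(12\omega^2S)^{1/2}(\hat\beta^W-\beta_0)\to_dN(0,I_p),\qquad(I_fS)^{1/2}(\hat\beta^E-\beta_0)\to_dN(0,I_p).$$

Since the sequence of partitions is arbitrary, the convergence is uniform over partitions. In particular, $K$ can be anything from $1$ to $N$, and every $G_k$ may be singular. For fixed $p$, conditions (C1) and (C2) are just those of the pooled expansion (1), and $L$ and $m$ can be fitted within any message budget that tends to infinity.

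Suppose that the covariates are centred on each machine, with second-moment matrices $\Sigma_k$. Then $S/N=\sum_k(n_k/N)\Sigma_k$, and the limit for $\hat\beta^W$ in (c) is the one in Theorem 1 of Luan et al. (2022). It now holds without their bound on $K$, their balance condition, their local design conditions or their compact parameter space.

The matrix $I_fS$ is the Fisher information for $\beta_0$ when all data are pooled, $f$ is known and the intercept is unknown. By the Cauchy–Schwarz inequality,
$$\omega=E[\{F(\epsilon)-\tfrac12\}\varphi(\epsilon)]\le(I_f/12)^{1/2}.$$
Equality requires $\varphi$ to be proportional to $F-\frac12$, that is, logistic errors. For every other density, $\hat\beta^E$ is strictly more efficient than $\hat\beta^R$.

### 2.3 Why the message length must grow

We now show that a fixed summary of bounded length cannot do the same. Let $p=1$, and give every machine the same $n\ge2$ covariate values $x_1,\dots,x_n$, which are distinct, nonzero and sum to zero. Let $\mathbf Y_k\in\mathbb R^n$ be the response vector of machine $k$.

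Machine $k$ sends $T(\mathbf Y_k,\xi_k)\in\mathbb R^r$. The measurable rule $T$ does not depend on $k$ or $K$. The random seeds $\xi_k$ are i.i.d., independent of the data, and may be known to the master.

**Theorem 2** *Assume (C1) and $f>0$ everywhere, and let $K\to\infty$ with $n$ fixed. Suppose that an estimator $\check\beta$ computed from the messages and seeds satisfies $\sqrt N(\check\beta-\hat\beta^R)\to_P0$ for every $\theta_0\in\mathbb R^2$. Then:*

*(a) $\mathbf Y_k$ is almost surely a function of $T(\mathbf Y_k,\xi_k)$ and $\xi_k$.*

*(b) If, for each $\xi$, the map $T(\cdot,\xi)$ is continuously differentiable on some nonempty open set, then $r\ge n$.*

These designs satisfy (C2), and $n$ is arbitrary. Hence no fixed, piecewise smooth rule of bounded length reproduces $\hat\beta^R$ for all allocations. By (a), small machines must in effect disclose their responses. The result is in the spirit of the classical dimension bounds for sufficient statistics (Koopman, 1936). Some regularity is needed in (b), since an arbitrary measurable map can pack many real numbers into one.

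## 3 Examples and efficiency comparisons

The comparisons in this section are analytic. No simulations are reported.

**Example 1 (many machines).** Let $p$ be fixed, let the covariates be bounded, and let $S/N$ converge to a positive definite matrix. Then $h=O(1/N)$, and (C3) holds with $L=\lceil\log N\rceil$ and $m=\lceil L^{1/7}\rceil$. Theorem 1 covers, for instance, $N^{0.9}$ machines holding $N^{0.1}$ rows each, even if the rows were sorted by a covariate before allocation.

**Example 2 (shifted covariates).** Take two machines of equal size and $p=1$. The first holds the values $\mu\pm1$ and the second the values $-\mu\pm1$, in equal proportions.

Local rank estimators are unaffected by the shifts, and DR² weights them equally. By (1), its asymptotic variance is $1/(12\omega^2N)$. Here $S=N(1+\mu^2)$, so $\hat\beta^R$ and $\hat\beta^W$ are more efficient by the factor $1+\mu^2$. Thus the efficiency statement of Luan et al. (2022), which is written with uncentred second moments, should be read for covariates centred on each machine.

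**Example 3 (one treatment per machine).** Let $X_i\in\{0,1\}$ be constant on each machine, with $N_0$ and $N_1$ observations in the two groups. Every within-machine rank criterion is constant in $\beta$, so methods built on such criteria cannot estimate it. Since $h=1/\min(N_0,N_1)$, Theorem 1 applies as soon as both group sizes diverge.

Table 1 gives the further gain from using $\hat\beta^E$.

**Table 1** Asymptotic efficiency $I_f/(12\omega^2)$ of $\hat\beta^E$ relative to pooled rank regression

| Errors | Logistic | Normal | Laplace | Cauchy | Gamma, shape 3 |
|---|---|---|---|---|---|
| Efficiency | $1$ | $\pi/3$ | $4/3$ | $\pi^2/6$ | $64/27$ |

## 4 Concluding remarks

With i.i.d. errors of finite Fisher information, one round of communication suffices for efficient rank regression under any covariate-based allocation. For fixed $p$, nothing is required of the design beyond the pooled leverage condition.

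The theory does not cover allocation by response, machine-specific error distributions or sparse models with $p>N$. The master must store the sampled rows, so the method is unsuitable when no record may leave its machine. Theorem 2 does not address rules that change with $N$. For growing $p$, our messages are of larger order than $p^3$, and we do not know whether order close to $p^2$ is enough. We have not optimized the power of $m$ in (C3) or studied finite-sample tuning.

## Appendix: Proofs

Throughout, $C$ denotes a constant depending at most on $f$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm Fr}$ for the Frobenius norm, and $\|\cdot\|_2$ for the norm of $L^2(F)$.

### A.1 The local computation

The first lemma is due to Cohen et al. (2015). We include a short proof.

**Lemma 1** *For any $Z_1,\dots,Z_n\in\mathbb R^d$ and $s>0$, there are $w_i\in[0,1]$, at most $ds$ of them less than one, such that $w_i^2Z_iZ_i^T\preceq s^{-1}\sum_{i'}w_{i'}^2Z_{i'}Z_{i'}^T$ for all $i$.*

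*Proof.* Let $A(x)=\sum_ie^{x_i}Z_iZ_i^T$ and $\lambda>0$. On $(-\infty,0]^n$, the function
$$\log\det\{\lambda I+A(x)\}-s^{-1}\sum_ix_i$$
is continuous and at least $d\log\lambda+s^{-1}\sum_i|x_i|$. It therefore has a minimizer.

Its $i$th partial derivative is $\tau_i-1/s$, where $\tau_i=e^{x_i}Z_i^T\{\lambda I+A(x)\}^{-1}Z_i$. At the minimizer $\tau_i\le1/s$, with equality when $x_i<0$. Since $\sum_i\tau_i\le d$, at most $ds$ coordinates are negative.

With $w_i=e^{x_i/2}$, the inequality $\tau_i\le1/s$ says that $w_i^2Z_iZ_i^T\preceq\{\lambda I+A(x)\}/s$. Let $\lambda\to0$ along a sequence on which the weights converge. Both the inequality and the count pass to the limit. ∎

We record some facts about the sampling probabilities. For $i\in M_k$, the vector $Z_i$ lies in the range of $G_k$, so
$$(v^TZ_i)^2\le\ell_i\,v^TG_kv\quad\text{for all }v.\tag{6}$$
Take $v$ to be the first coordinate vector, and then $v=G^{-1}Z_i$, using $G_k\preceq G$. This gives
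$$\ell_i\ge1/n_k,\qquad\ell_i\ge Z_i^TG^{-1}Z_i.\tag{7}$$
We have $\sum_{i\in M_k}\ell_i\le d$, and by (2) at most $2^jd^2$ rows have $j(i)=j$. The right side of (3) therefore sums to at most $1+\sum_{j\ge0}(2/3)^j=4$. Hence
$$1/q_i\le4d/\ell_i,\qquad1/q_i\le4d^23^{j(i)}.\tag{8}$$

**Lemma 2** *For every machine, every local design and every $v\in\mathbb R^d$,*
$$E\sum_{i\in M_k}\frac{(v^TZ_i)^2}{q_i}\min\{1,(e_i-\epsilon_i)^2\}\le Cd^2\,v^TG_kv .$$

*Proof.* We first show that
$$P(\theta_0\notin\mathcal E_j)\le C4^{-j}.\tag{9}$$
Fix $j$ and drop it from the notation. Put $u_i=(A^+)^{1/2}w_iZ_i$. Then $\sum_iu_iu_i^T$ is the projection onto the range of $A$, so $\sum_i\|u_i\|^2\le d$. By (2), $\|u_i\|^2\le1/s$. Define
$$\kappa_i=\cosh^{-2}(|\epsilon_i|+1),\quad\kappa=E\kappa_i>0,\quad V=\sum_iu_i\tanh\epsilon_i,\quad Q=\sum_i(\kappa_i-\kappa)u_iu_i^T .$$

Suppose that $b=\vartheta-\theta_0$ satisfies $b^TAb>s$. Choose $\lambda\in(0,1)$ such that $\gamma=\lambda A^{1/2}b$ has $\|\gamma\|^2=s$. Put $t_i=u_i^T\gamma=\lambda w_iZ_i^Tb$. Then $|t_i|\le1$, $\sum_it_i^2=s$, and $t_i$ lies between $0$ and $Z_i^Tb$. The first-order condition for $\vartheta$, the monotonicity of $\tanh$ and the mean value theorem give
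$$0=\sum_it_i\tanh(\epsilon_i-Z_i^Tb)\le\sum_it_i\tanh(\epsilon_i-t_i)\le\gamma^TV-\sum_i\kappa_it_i^2 .$$
Thus $(\kappa-\|Q\|_{\rm Fr})s\le\sqrt s\,\|V\|$. So either $\|Q\|_{\rm Fr}\ge\kappa/2$ or $\|V\|\ge\kappa\sqrt s/2$.

Independent centred vectors with $\|\zeta_i\|\le b_i$ satisfy $E\|\sum_i\zeta_i\|^4\le3(\sum_ib_i^2)^2$, because only terms with paired indices survive in the expansion. Consequently $E\|V\|^4\le3d^2$ and $E\|Q\|_{\rm Fr}^4\le3(d/s)^2$. By Markov's inequality, $P(\theta_0\notin\mathcal E_j)\le96\kappa^{-4}(d/s_j)^2$, which is (9).

Let $j^*$ be the smallest $j$ such that $\theta_0\in\mathcal E_{j'}$ for all $j'\ge j$. By (9), $P(j^*>j)\le C4^{-j}$, and so $E3^{j^*}\le C$. By construction, both $\hat\theta_k$ and $\theta_0$ belong to $\mathcal E_{j^*}$. Hence
$$\sum_{i:\,w_{j^*i}=1}(e_i-\epsilon_i)^2\le(\hat\theta_k-\theta_0)^TA_{j^*}(\hat\theta_k-\theta_0)\le4\cdot2^{j^*}d .$$
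By (6) and (8), $(v^TZ_i)^2/q_i\le4d\,v^TG_kv$. The rows with $w_{j^*i}=1$ therefore contribute at most $16d^22^{j^*}v^TG_kv$ to the sum in the lemma.

Every other row has $j(i)\le j^*$. By the second bound in (8), these rows contribute at most $4d^23^{j^*}v^TG_kv$. Taking expectations completes the proof. ∎

### A.2 The computation at the master

In Sections A.2 and A.3 we assume (C1)–(C3). We also replace $Z_i$ by $G^{-1/2}Z_i$ and $\theta$ by $G^{1/2}\theta$. This is a change of notation that leaves $e_i,\ell_i,q_i,W_i$ and Lemma 2 intact. Now $\sum_kG_k=I$ and, by (7), $\|Z_i\|^2\le\min(h,\ell_i)$. Put
$$\delta=d\,(h+1/L)^{1/2},$$
so that $m^3\delta\to0$.

Write $\chi_l=\tanh^l$. With $u=\tanh t$,
$$\chi_l'=lu^{l-1}(1-u^2),\qquad\chi_l''=l(l-1)u^{l-2}(1-u^2)^2-2lu^l(1-u^2).$$
For $x\in[0,1]$, the binomial probabilities $lx^{l-1}(1-x)$ and $\binom l2x^{l-2}(1-x)^2$ are at most one. Hence $|\chi_l'|\le2$ and $|\chi_l''|\le12$. Substituting $dt=du/(1-u^2)$ gives $\int|\chi_l'|\le2$ and $\int|\chi_l''|\le8$. Therefore
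$$\|\chi\|_\infty,\ \|\chi''\|_\infty,\ \int|\chi'|,\ \int|\chi''|\ \le12m\qquad(\chi\in\mathcal P_m).\tag{10}$$

Define
$$\Gamma=\sum_iW_iZ_iZ_i^T,\qquad D_\chi=\sum_i(W_i-1)Z_i\{\chi(\epsilon_i)-\chi(e_i)\},$$
$$J_\chi=\int\chi'\,dF,\qquad B_\chi=\sum_iW_iZ_iZ_i^T\chi'(\epsilon_i)-J_\chi I .$$
The last three are linear in $\chi$. Taylor's formula applied to (4) gives, for every $\Delta\in\mathbb R^d$,
$$\hat U_\chi(\theta_0+\Delta)=\sum_iZ_i\chi(\epsilon_i)+D_\chi-(J_\chi I+B_\chi)\Delta+r_\chi(\Delta),\tag{11}$$
where $\|r_\chi(\Delta)\|\le\frac12\|\chi''\|_\infty\sqrt h\,\|\Gamma\|\,\|\Delta\|^2$.

**Lemma 3** *For every $l\ge0$ and every deterministic unit vector $v$,*
$$E(v^TD_{\chi_l})^2\le C\delta^2,\qquad E\|B_{\chi_l}v\|^2\le C\delta^2/d,\qquad E\|\Gamma-I\|_{\rm Fr}^2\le4\delta^2 .$$

*Proof.* Let $g_i$ be vectors determined by the data. Since the draws are independent,
$$E\Big\{\Big\|\sum_i(W_i-1)g_i\Big\|^2\,\Big|\,\text{data}\Big\}\le\frac1L\sum_i\frac{\|g_i\|^2}{q_i}.\tag{12}$$
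We have $|\chi_l(\epsilon_i)-\chi_l(e_i)|\le2\min(1,|e_i-\epsilon_i|)$. So (12) and Lemma 2 give
$$E(v^TD_{\chi_l})^2\le\frac{Cd^2}L\sum_kv^TG_kv=\frac{Cd^2}L .$$

Next,
$$B_{\chi_l}v=\sum_i(W_i-1)Z_i(Z_i^Tv)\chi_l'(\epsilon_i)+\sum_iZ_i(Z_i^Tv)\{\chi_l'(\epsilon_i)-J_{\chi_l}\}.$$
By (7) and (8), $\|Z_i\|^2/q_i\le4d$. Hence, by (12), the first sum has second moment at most $16d/L$. The second sum has independent centred terms, and its second moment is at most $4h$.

Finally, (12) gives $E\|\Gamma-I\|_{\rm Fr}^2\le(4d/L)\sum_i\|Z_i\|^2=4d^2/L$. ∎

**Lemma 4** *We have $\|\tilde\theta-\theta_0\|=O_P(\sqrt d)$ and $\|\hat F-F\|_\infty=O_P(\delta/\sqrt d)$.*

*Proof.* The function $\hat U_{\tanh}$ is the negative gradient of $\sum_iW_i\log\cosh(Y_i-Z_i^T\theta)$ plus a linear function of $\theta$. This objective is strictly convex when $\Gamma$ is invertible, which holds with probability tending to one by Lemma 3.

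Since $E\tanh\epsilon=0$, we have $E\|\sum_iZ_i\tanh\epsilon_i\|^2\le d$. Summing the bounds of Lemma 3 over an orthonormal basis gives $\|D_{\tanh}\|=o_P(\sqrt d)$ and $\|B_{\tanh}\|=o_P(1)$. Also $dh\to0$. So for fixed $R$, uniformly on the sphere $\|\Delta\|=R\sqrt d$, expansion (11) yields
$$\Delta^T\hat U_{\tanh}(\theta_0+\Delta)\le Rd\,O_P(1)-R^2d\,\{J_{\tanh}-o_P(1)\}.$$
Here the $O_P(1)$ term does not depend on $R$, and $J_{\tanh}>0$. For large $R$ and $N$, the right side is negative with probability arbitrarily close to one. The objective then has its minimizer inside the sphere. This proves the first claim.

For the second claim we use a standard maximal inequality. If $(a_\nu,t_\nu)$ are independent pairs of real random variables, then
$$E\sup_t\Big[\sum_\nu\big\{a_\nu1(t_\nu\le t)-E\,a_\nu1(t_\nu\le t)\big\}\Big]^2\le16\sum_\nu Ea_\nu^2 .$$
It follows by symmetrization, ordering the $t_\nu$, and applying Doob's $L^2$ inequality.

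Apply it, conditionally on the data, to the $KL$ draws, where a draw of index $i$ gives the pair $(1/(Lq_i),\epsilon_i)$. By (7) and (8),
$$\sum_\nu Ea_\nu^2=\sum_i\frac1{Lq_i}\le\frac{4d}L\sum_kn_k^2\le\frac{4dN^2}L .$$
Apply it also to the pairs $(1,\epsilon_i)$. Since $1/N\le h$, the function $F^0(t)=N^{-1}\sum_iW_i1(\epsilon_i\le t)$ satisfies
$$\|F^0-F\|_\infty=O_P\{(d/L+h)^{1/2}\}.$$

Let $\eta=\max_i|Z_i^T(\tilde\theta-\theta_0)|$, which is $O_P(\sqrt{dh})$. Then
$$F^0(t-\eta)\le F^0(\infty)\hat F(t)\le F^0(t+\eta).$$
The distribution function $F$ is Lipschitz, because $\|f\|_\infty\le\int|f'|\le I_f^{1/2}$. Hence $\|\hat F-F\|_\infty=O_P\{(d/L+dh)^{1/2}\}$, as claimed. ∎

Let $\psi_m$ be the $L^2(F)$ projection of $\psi$ onto the compact convex set $\mathcal P_m$.

**Lemma 5** *For both criteria,*
$$\|\psi_m-\psi\|_2\to0,\qquad\|\hat\psi-\psi_m\|_2^2=O_P(m^2\delta),\qquad\hat J-J_{\hat\psi}=O_P(m\delta/\sqrt d),\qquad\hat J\to_PJ.$$

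*Proof.* By the Weierstrass theorem, polynomials in $\tanh$ approximate every continuous, compactly supported function uniformly. They are therefore dense in $L^2(F)$. Each of them belongs to $\mathcal P_m$ for large $m$, which proves the first claim.

Since $f'$ is integrable, $f$ vanishes at infinity. Integration by parts then gives $J_\chi=\int\chi\varphi\,dF$ for $\chi\in\mathcal P_m$. Let $\hat{\mathcal R}$ be the criterion of Step 5, and let $\mathcal R$ be the same criterion with $F$ in place of $\hat F$. In both cases $\mathcal R(\chi)$ equals $\|\chi-\psi\|_2^2$ plus a constant.

For absolutely continuous $g$ of bounded variation,
$$\Big|\int g\,d(\hat F-F)\Big|\le\|\hat F-F\|_\infty\int|g'|.\tag{13}$$
By (10), the functions $\chi^2-2\chi'$ and $(\chi-F+\frac12)^2$ have total variation at most $Cm^2$. In (W), replacing $\hat F$ by $F$ inside the square changes the integrand by at most $Cm\|\hat F-F\|_\infty$. Thus $\sup_{\mathcal P_m}|\hat{\mathcal R}-\mathcal R|\le Cm^2\|\hat F-F\|_\infty$. The projection inequality for convex sets and Lemma 4 now give
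$$\|\hat\psi-\psi_m\|_2^2\le\mathcal R(\hat\psi)-\mathcal R(\psi_m)\le2\sup_{\mathcal P_m}|\hat{\mathcal R}-\mathcal R|=O_P(m^2\delta).$$

The third claim follows from (13) with $g=\hat\psi'$, together with (10) and Lemma 4. The fourth then follows from $|J_{\hat\psi}-J|\le I_f^{1/2}\|\hat\psi-\psi\|_2\to_P0$. ∎

### A.3 Proof of Theorem 1

With the original matrix $G$, put $v=G^{-1/2}(0,a^T)^T/(a^TS^{-1}a)^{1/2}$. Block inversion of $G$ shows that $v$ is a unit vector and that, in the new coordinates,
$$v^T(\hat\theta-\theta_0)=\frac{a^T(\hat\beta-\beta_0)}{(a^TS^{-1}a)^{1/2}},\qquad c_i:=v^TZ_i=\frac{a^TS^{-1}(X_i-\bar X)}{(a^TS^{-1}a)^{1/2}}.$$
In particular, $\sum_ic_i=0$, $\sum_ic_i^2=1$ and $\max_ic_i^2\le h$.

Let $\Delta=\tilde\theta-\theta_0$. The coefficients of $\hat\psi$ have $\ell^1$ norm at most $m$. Bounding a maximum of squares by their sum, we obtain from Lemmas 3 and 4
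$$|v^TD_{\hat\psi}|\le m\max_{l\le m}|v^TD_{\chi_l}|=O_P(m^{3/2}\delta),$$
$$|v^TB_{\hat\psi}\Delta|\le m\max_{l\le m}\|B_{\chi_l}v\|\,\|\Delta\|=O_P(m^{3/2}\delta),$$
$$\|r_{\hat\psi}(\Delta)\|=O_P(md\sqrt h)=O_P(m\delta).$$
All three are $o_P(1)$. These bounds do not require $\hat\psi$ or $\Delta$ to be independent of the errors or the draws.

Since $\hat J\to_PJ>0$, equations (5) and (11) give
$$v^T(\hat\theta-\theta_0)=\frac1{\hat J}\sum_ic_i\hat\psi(\epsilon_i)+\frac{\hat J-J_{\hat\psi}}{\hat J}\,v^T\Delta+o_P(1).$$
The middle term is $O_P(m\delta)$ by Lemmas 4 and 5.

It remains to replace $\hat\psi$ by $\psi$. Let $g_0,\dots,g_m$ be an $L^2(F)$-orthonormal basis of the span of $\chi_0,\dots,\chi_m$. Because $\sum_ic_i=0$, each sum $\sum_ic_ig_l(\epsilon_i)$ has mean zero and variance at most one. By the Cauchy–Schwarz inequality and Lemma 5,
$$\Big\{\sum_ic_i(\hat\psi-\psi_m)(\epsilon_i)\Big\}^2\le\|\hat\psi-\psi_m\|_2^2\sum_{l=0}^m\Big\{\sum_ic_ig_l(\epsilon_i)\Big\}^2=O_P(m^3\delta)=o_P(1).$$
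The sum $\sum_ic_i(\psi_m-\psi)(\epsilon_i)$ has mean zero and variance at most $\|\psi_m-\psi\|_2^2\to0$. Therefore
$$v^T(\hat\theta-\theta_0)=J^{-1}\sum_ic_i\psi(\epsilon_i)+o_P(1),$$
which is (a).

The variables $\psi(\epsilon_i)$ are i.i.d., centred and square integrable, and $\max_i|c_i|\to0$. By the Lindeberg theorem, the leading term converges to $N(0,\sigma^2)$. Lemma 5 gives $\hat\sigma\to_P\sigma$, and (b) follows.

For (c), take $a=S^{1/2}b$ with $b$ a fixed unit vector. Comparing (a) with (1) for the coordinate vectors $b$ gives $S^{1/2}(\hat\beta^W-\hat\beta^R)\to_P0$. The two normal limits follow from (b) and the Cramér–Wold device. ∎

### A.4 Proof of Theorem 2

For $\theta=(\alpha,\beta)$ and $y\in\mathbb R^n$, put
$$g_\theta(y)=\sum_{i=1}^nx_iF(y_i-\alpha-x_i\beta).$$
Let $V_k=(T(\mathbf Y_k,\xi_k),\xi_k)$, and take $\theta$ as the true parameter. By (1) and the hypothesis, $K^{-1/2}\sum_kg_\theta(\mathbf Y_k)$ differs by $o_P(1)$ from a function of $V_1,\dots,V_K$.

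Independently over $k$, draw $\mathbf Y_k'$ as a conditionally independent copy of $\mathbf Y_k$ given $V_k$. The same function of $V_1,\dots,V_K$ approximates $K^{-1/2}\sum_kg_\theta(\mathbf Y_k')$. Hence
$$K^{-1/2}\sum_k\{g_\theta(\mathbf Y_k)-g_\theta(\mathbf Y_k')\}\to_P0 .$$
The summands are i.i.d., bounded and centred, so the central limit theorem forces their variance to be zero. That variance equals $2E\,{\rm var}\{g_\theta(\mathbf Y_1)\mid V_1\}$. Thus $g_\theta(\mathbf Y_1)$ is almost surely a function of $V_1$.

Since $f>0$, the null sets of $(\mathbf Y_1,\xi_1)$ are those of the product of Lebesgue measure and the law of $\xi_1$, whatever $\theta$ is. The preceding conclusion therefore holds simultaneously for the countably many values $\theta=(-x_jt,t)$, with $j\le n$ and $t\in\mathbb N$. As $t\to\infty$,
$$g_{(-x_jt,\,t)}(y)\to x_jF(y_j)+\sum_{i:\,x_i<x_j}x_i .$$
As $x_j\ne0$ and $F$ is strictly increasing, this limit determines $y_j$. This proves (a).

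By (a) and Fubini's theorem, there is a seed $\xi$ for which $T(\cdot,\xi)$ is injective outside a Lebesgue null set. Suppose that $r<n$. Within an open set where this map is continuously differentiable, choose a point at which its derivative has maximal rank $r'\le r$. The rank is constant near that point.

By the constant rank theorem, after a $C^1$ change of coordinates the map depends, on some box, only on the first $r'<n$ coordinates. The change of coordinates preserves null sets. By Fubini's theorem, some slice on which these $r'$ coordinates are fixed contains two points outside the null set. These points have the same image, which contradicts injectivity. Hence $r\ge n$. ∎
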